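# Proximal mappings of symmetric sparse envelopes via a single root search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Refael reduced the proximal mapping of the convex envelope of $\frac12\|\cdot\|_2^2$ over the $k$-sparse vectors to a monotone scalar equation. We obtain such a reduction for every closed convex function $f$ that is invariant under permutations and sign changes. The equation involves only the ordinary proximal mapping of $f$ in dimension $k$. Relative accuracy $\varepsilon$ is reached with $\lceil\log_2(1/\varepsilon)\rceil+1$ calls to that mapping, whatever the dimension, the sparsity level and the function. In high dimension, no deterministic method can lower this worst-case count by more than six. Its order is also optimal for randomized methods with a stronger oracle, and neither invariance can be dropped. For separable $f$, the method is exact and takes linear time in the worst case.

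**Keywords** Convex envelope · Sparsity · Proximal mapping · Symmetric function · Oracle complexity

## 1 Introduction

The subject of this paper is the function $s_f:\mathbb R^n\to(-\infty,\infty]$ defined by

$$s_f(x)=\begin{cases}f(x_I),&\|x\|_0\le k,\\ \infty,&\text{otherwise},\end{cases}$$

where $1\le k<n$ and $I$ is any set of $k$ indices containing the support of $x$. Here $f$ belongs to the class $\mathcal F_k$ of proper closed convex functions on $\mathbb R^k$ that are *absolutely symmetric*: $f(Pu)=f(u)$ for every signed permutation matrix $P$. We do not assume that $f$ is separable, homogeneous, smooth or finite.

### 1.1 Motivating examples

**(I) Sparse ridge penalties and their relatives.** The choice $f=\frac12\|\cdot\|_2^2$ gives the function studied by Beck and Refael [3]. Adding the indicator of a box gives the regularizer used in [13, 14] to certify optimality of sparse generalized linear models. The conclusion of [3] proposes treating general $\ell_p$ norms and other combinations of $\ell_2$ and $\ell_0$.

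**(II) Norms generated by sparse vectors.** Let $f$ be the indicator of the unit ball of a symmetric norm. Convexifying $s_f$ then produces the convex hull of the $k$-sparse points of that ball. For the $\ell_p$ norm, this is the unit ball of the $(k,p)$-support norm [16]. Applied to singular values, the construction gives the low-rank inducing norms of [10].

### 1.2 Convexifying $s_f$

We call $\mathcal S_f=s_f^{**}$ the *sparse envelope of $f$*. Proximal methods for problems involving $\mathcal S_f$ need $\operatorname{prox}_{\lambda\mathcal S_f}$ at every iteration. Since $\lambda\mathcal S_f=\mathcal S_{\lambda f}$, we take $\lambda=1$.

For quadratic $f$, this mapping was computed in $O(n(k+\log n))$ operations in [1] and in $O(n\log n)$ operations in [15]. The one-dimensional reduction of [3, Theorem 3.1] gives $O(n)$ expected operations. It relies on a quadratic-over-linear representation specific to that $f$. Separate methods are known for the Euclidean norm [9], for a quadratic on a box [13, 14], and for the $\ell_\infty$ case and its dual [16, 18, 19]. In [16], the projection onto the $(k,p)$-support ball is computed only for $p=\infty$. Values of $\mathcal S_f$ for all symmetric norms are given in [11].

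The most general proximal algorithm we know of is due to Grussler and Giselsson [10]. It treats increasing convex functions of a symmetric norm. On sorted input, it performs two nested binary searches and solves $O(\log k\cdot\log(n-k+1))$ reduced problems. These involve a reweighted norm, and they are solved explicitly in [10] for $\ell_2$ and $\ell_\infty$. One could solve them through $\operatorname{prox}_f$ by the rank-one calculus of [4, 5], at the price of a third nested search.

In Sect. 2 we show that one search suffices for every $f\in\mathcal F_k$ (Theorem 2.1). This yields a method whose number of calls to $\operatorname{prox}_f$ is independent of $n$, $k$ and $f$ (Theorem 2.2). It also yields an exact method that needs at most $\log_2k+\log_2(n-k)+3$ calls and a single reduced problem (Theorem 2.3). Section 3 proves that Theorem 2.2 is optimal. Section 4 applies the results to the examples above, including the $\ell_p$ question of [3].

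**Notation.** We write $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. The all-ones vector is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. The set of $k$-sparse vectors in $\mathbb R^n$ is $C_k$, and $\delta_{C_k}$ is its indicator. A *call* is one evaluation of

$$\operatorname{prox}_f(z)=\operatorname*{argmin}_u\left\{f(u)+\tfrac12\|u-z\|^2\right\}.$$

An *operation* is an exact arithmetic operation, comparison or square root. Standard facts about conjugates and proximal mappings can be found in [2, Chapters 4 and 6].

## 2 Proximal mapping of the envelope

### 2.1 Reduction to a scalar equation

Fix $f\in\mathcal F_k$. Convexity and symmetry give $f\ge f(0)$. Hence $\mathcal S_f$ is proper, closed, convex and absolutely symmetric, with $\mathcal S_f\le s_f$ and $\mathcal S_f^*=s_f^*$. The first two lemmas are standard consequences of symmetry. For the first, compare [3, Lemma 2.1] and [10].

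**Lemma 2.1** *For every $y\in\mathbb R^n$, $\mathcal S_f^*(y)=\max_{|I|=k}f^*(y_I)$. The maximum is attained by any $I$ that indexes $k$ entries of largest magnitude.*

*Proof* The formula follows by maximizing $\langle x,y\rangle-s_f(x)$ over each coordinate subspace of dimension $k$. The function $f^*$ is convex and even in each variable, so it is nondecreasing in the magnitude of each variable. It is also permutation invariant, which gives the second claim. □

**Lemma 2.2** *Let $g$ be proper, closed, convex and absolutely symmetric. Let $z\ge0$, $v=\operatorname{prox}_g(z)$ and $r=z-v$. Then $v,r\ge0$. If $z_i\ge z_j$, then $v_i\ge v_j$ and $r_i\ge r_j$.*

*Proof* We have $r\in\partial g(v)$, and so $Pr\in\partial g(Pv)$ for every signed permutation $P$. Monotonicity of $\partial g$ gives $\langle v-Pv,r-Pr\rangle\ge0$. Taking a single sign change and a transposition, we get

$$v_ir_i\ge0,\qquad (v_i-v_j)(r_i-r_j)\ge0.$$

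Both claims follow, because two numbers with nonnegative product and nonnegative sum are nonnegative. □

The mapping $\operatorname{prox}_{\mathcal S_f}$ commutes with signed permutations. We may therefore assume that

$$x_i\ge x_k\ge x_{k+1}\ge x_j\ge0\qquad\text{for all } i\le k<j.\tag{2.1}$$

Selection [6] achieves this in $O(n)$ operations, without sorting. We call $x_1,\dots,x_k$ the *head* of $x$ and the other entries its *tail*.

The idea is to cut the tail at a level $\eta$ and use the removed mass to raise the smallest head entries to a level $\tau$. The masses added and removed are

$$A(\tau)=\sum_{i\le k}(\tau-x_i)_+,\qquad B(\eta)=\sum_{i>k}(x_i-\eta)_+.$$

For $\tau\ge x_k$, define

$$z(\tau)=(\max\{x_i,\tau\})_{i\in[k]},\quad v(\tau)=\operatorname{prox}_f(z(\tau)),\quad r(\tau)=z(\tau)-v(\tau),\quad\theta(\tau)=r_k(\tau).$$

The set $J(\tau)=\{i\in[k]:x_i\le\tau\}$ contains $k$, and $z(\tau)$ takes its smallest value $\tau$ on this set. Lemma 2.2 therefore gives

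$$\min_{i\in[k]}r_i(\tau)=\theta(\tau)\ge0,\qquad r_i(\tau)=\theta(\tau),\quad v_i(\tau)=\tau-\theta(\tau)\ge0\quad(i\in J(\tau)).\tag{2.2}$$

**Lemma 2.3** *The function $\theta$ is nondecreasing and 1-Lipschitz on $[x_k,\infty)$.*

*Proof* It suffices to consider $\tau<\tau'$ with no head entry in $(\tau,\tau')$. Then $z(\tau')-z(\tau)$ equals $\tau'-\tau$ on $J=J(\tau)$ and vanishes elsewhere. Put $\beta=\theta(\tau')-\theta(\tau)$. The map $z\mapsto z-\operatorname{prox}_f(z)$ is firmly nonexpansive, so by (2.2),

$$|J|\beta^2\le\|r(\tau')-r(\tau)\|^2\le\langle r(\tau')-r(\tau),z(\tau')-z(\tau)\rangle=|J|\beta(\tau'-\tau).$$

Hence $0\le\beta\le\tau'-\tau$. □

Our candidates for the proximal point are the vectors $w(\tau,\eta)\in\mathbb R^n$ with entries

$$w_i(\tau,\eta)=\begin{cases}x_i-r_i(\tau),&i\le k,\\ (x_i-\eta)_+,&i>k.\end{cases}\tag{2.3}$$

The next lemma bounds $\mathcal S_f$ at these vectors. It is a majorization argument in the spirit of [11]. For the sum of the $k$ largest entries, the same polytope and a similar pair of levels appear in the optimality conditions of [18, 19].

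**Lemma 2.4** *Suppose that $\tau\ge x_k$, $\eta\ge\theta(\tau)$ and $A(\tau)=B(\eta)$. Put $J=J(\tau)$, $K=\{i>k:x_i>\eta\}$ and $\sigma=\tau-\theta(\tau)$. For $I\subseteq J\cup K$ with $|I|=|J|$, let $w^I\in\mathbb R^n$ agree with $v(\tau)$ on $[k]\setminus J$, equal $\sigma$ on $I$, and vanish elsewhere. Then $w(\tau,\eta)$ is a convex combination of the vectors $w^I$, and*

$$\mathcal S_f(w(\tau,\eta))\le f(v(\tau)).\tag{2.4}$$

*Proof* Write $w=w(\tau,\eta)$ and $\theta=\theta(\tau)$. Outside $J\cup K$, the vector $w$ agrees with every $w^I$. We have $w_i=x_i-\theta$ on $J$ and $w_i=x_i-\eta>0$ on $K$. In both cases $w_i\le\tau-\theta=\sigma$.

The entries on $J$ are also nonnegative. If $K\ne\emptyset$, then $x_i\ge x_{k+1}>\eta\ge\theta$ for $i\in J$. If $K=\emptyset$, then $A(\tau)=0$, so $x_i=\tau$ and $w_i=\sigma\ge0$ for $i\in J$. Finally,

$$\sum_{i\in J\cup K}w_i=\sum_{i\in J}(x_i-\theta)+B(\eta)=\sum_{i\in J}(x_i-\theta)+\sum_{i\in J}(\tau-x_i)=|J|\sigma.$$

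Thus $w_{J\cup K}$ is $\sigma$ times a point of the polytope $\{u\in[0,1]^{J\cup K}:e^Tu=|J|\}$. The vertices of this polytope are the indicator vectors of the sets $I$, which proves the first claim.

By (2.2), each $w^I$ is a permutation of $(v(\tau),0)$. Hence $\mathcal S_f(w^I)\le s_f(w^I)=f(v(\tau))$, and convexity gives (2.4). □

We can now prove the main result.

**Theorem 2.1** *Let $f\in\mathcal F_k$ and let $x$ satisfy (2.1). The function*

$$h(\tau)=A(\tau)-B(\theta(\tau))$$

*is continuous and strictly increasing on $[x_k,\infty)$, and has a unique root $\tau^*$. With $\theta^*=\theta(\tau^*)$,*

$$\operatorname{prox}_{\mathcal S_f}(x)=w(\tau^*,\theta^*),\qquad \mathcal S_f(w(\tau^*,\theta^*))=f(v(\tau^*)).\tag{2.5}$$

*Moreover:*

*(a) if $\theta(x_k)\ge x_{k+1}$, then $\tau^*=x_k$ and $\operatorname{prox}_{\mathcal S_f}(x)=(\operatorname{prox}_f(x_{[k]}),0)$;*

*(b) if $\theta(x_k)<x_{k+1}$, then $\tau^*>x_k$, $0\le\theta^*<x_{k+1}$, and $\operatorname{prox}_{\mathcal S_f}(x)$ has more than $k$ nonzero entries.*

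*Proof* On $[x_k,\infty)$, the function $A$ is continuous and increases strictly from $0$ to $\infty$. By Lemma 2.3, $B\circ\theta$ is continuous and nonincreasing, and it is nonnegative. This proves the claims about $h$.

Apply Lemma 2.4 to $(\tau^*,\theta^*)$. Write $w=w(\tau^*,\theta^*)$, $v=v(\tau^*)$, $r=r(\tau^*)$ and $y=x-w$. Then $y_{[k]}=r$, and $y_i=\min\{x_i,\theta^*\}\in[0,\theta^*]$ for $i>k$. By (2.2) and Lemma 2.1,

$$\mathcal S_f^*(y)=f^*(r).$$

The vector $y$ equals $\theta^*$ throughout $J\cup K$. Therefore $\langle w^I,y\rangle=\langle v,r\rangle$ for every $I$, and so $\langle w,y\rangle=\langle v,r\rangle$. Fenchel's inequality, (2.4) and the inclusion $r\in\partial f(v)$ give

$$\langle w,y\rangle\le\mathcal S_f(w)+\mathcal S_f^*(y)\le f(v)+f^*(r)=\langle v,r\rangle=\langle w,y\rangle.$$

Equality holds throughout. Thus $x-w\in\partial\mathcal S_f(w)$ and $\mathcal S_f(w)=f(v)$, which is (2.5).

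In case (a), $h(x_k)=0$ and $z(x_k)=x_{[k]}$, so the formula follows from (2.3). In case (b), $h(x_k)<0$, so $\tau^*>x_k$ and $B(\theta^*)=A(\tau^*)>0$. Hence $\theta^*<x_{k+1}$ and $w_{k+1}>0$. Lemma 2.2, applied to $\mathcal S_f$, gives $w_i\ge w_{k+1}$ for all $i\le k$. □

**Remark 2.1** (the quadratic case) For $f=\frac\lambda2\|\cdot\|^2$ we have $\theta(\tau)=\lambda\tau/(1+\lambda)$. Put $\tilde\eta=(1+\lambda)/\tau$. For $\tau\ge x_k>0$ with $\theta(\tau)\le x_k$,

$$\sum_{i=1}^n\min\{1,(x_i\tilde\eta-\lambda)_+\}-k=-\tilde\eta\,h(\tau).$$

The left-hand side is the function whose root is sought in [3, Theorem 3.1].

### 2.2 Solving the scalar equation

One call decides between the two cases of Theorem 2.1 and settles case (a). In describing the methods, we therefore assume case (b).

For $\eta\in[0,x_{k+1}]$, let $T(\eta)$ be the unique $\tau\ge x_k$ with $A(\tau)=B(\eta)$. The map $T$ is continuous, strictly decreasing and independent of $f$. It satisfies $T(x_{k+1})=x_k$ and $T(\theta^*)=\tau^*$.

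**Lemma 2.5** *For $\eta\in[0,x_{k+1}]$, we have $\eta\ge\theta^*$ if and only if $\eta\ge\theta(T(\eta))$.*

*Proof* If $\eta\ge\theta^*$, then $T(\eta)\le\tau^*$, so $\theta(T(\eta))\le\theta^*\le\eta$. If $\eta<\theta^*$, then $T(\eta)>\tau^*$, so $\theta(T(\eta))\ge\theta^*>\eta$. □

Both methods below maintain a bracket $[\eta_-,\eta_+]$ containing $\theta^*$, initially $[0,x_{k+1}]$. To *test* an interior point $\eta$ means to compute $\theta(T(\eta))$ with one call, and then to set $\eta_+=\eta$ if $\eta\ge\theta(T(\eta))$ and $\eta_-=\eta$ otherwise.

We also use the classical median search of [8], which is the deterministic counterpart of [3, Algorithm 1].

**(M)** Suppose a continuous monotone function on an interval has a root, and is given as an affine function plus $m$ piecewise linear terms with one breakpoint each. Then a root can be found in $O(m+1)$ operations.

Indeed, evaluating at the median breakpoint [6] lets one absorb at least half of the terms into the affine part.

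#### 2.2.1 Bisection

Let

$$\Phi(w)=\mathcal S_f(w)+\tfrac12\|w-x\|^2,\qquad D=\operatorname{dist}(x,C_k).$$

We call $w$ an *$\varepsilon$-solution* if $\Phi(w)-\min\Phi\le\varepsilon D^2/2$. Such a point lies in $\operatorname{dom}\mathcal S_f$, and strong convexity of $\Phi$ gives

$$\|w-\operatorname{prox}_{\mathcal S_f}(x)\|\le\sqrt\varepsilon\,D.\tag{2.6}$$

An error in $\eta$ can affect all $n-k$ tail entries. To keep the dimension out of the estimates, we bisect the values of

$$E(\eta)=\tfrac12\sum_{i>k}\min\{x_i^2,\eta^2\},$$

which increases strictly from $0$ to $D^2/2$ on $[0,x_{k+1}]$.

**Lemma 2.6** *If $\theta^*\le\eta\le x_{k+1}$, then $\Phi(w(T(\eta),\eta))-\min\Phi\le E(\eta)-E(\theta^*)$.*

*Proof* Put $\tau=T(\eta)$, and let $M(z)=\min_u\{f(u)+\frac12\|u-z\|^2\}$. By Lemma 2.5, Lemma 2.4 applies to $(\tau,\eta)$. It gives

$$\Phi(w(\tau,\eta))\le f(v(\tau))+\tfrac12\|r(\tau)\|^2+E(\eta)=M(z(\tau))+E(\eta).$$

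By (2.5), $\min\Phi=M(z(\tau^*))+E(\theta^*)$. The function $M$ is convex and absolutely symmetric, and $0\le z(\tau)\le z(\tau^*)$. Hence $M(z(\tau))\le M(z(\tau^*))$, and subtraction proves the claim. □

**Algorithm 1: Bisection on $E$**

**Input:** $x$ satisfying (2.1) and $\varepsilon\in(0,1)$. Put $N=\lceil\log_2(1/\varepsilon)\rceil$.

1. Compute $\operatorname{prox}_f(x_{[k]})$. In case (a), return the exact solution. Otherwise, initialize the bracket.
2. (Optional.) Repeat $\lceil\log_2N\rceil$ times: test a median of the tail entries in $(\eta_-,\eta_+)$, if there are any.
3. Repeat N times: test the point $\eta$ with $E(\eta)=\frac12(E(\eta_-)+E(\eta_+))$.
4. Return $w(T(\eta_+),\eta_+)$, using the stored result of the call made for $\eta_+$.

**Theorem 2.2** *For every $f\in\mathcal F_k$, Algorithm 1 returns an $\varepsilon$-solution.*

*(a) Without step 2, it uses at most $N+1$ calls and $O(nN)$ operations.*

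*(b) With step 2, it uses at most $N+\lceil\log_2N\rceil+1$ calls and $O(n+kN)$ operations.*

*Proof* At termination, $\theta^*\in[\eta_-,\eta_+]$ and $E(\eta_+)-E(\eta_-)\le2^{-N}D^2/2$. Lemma 2.6 gives the accuracy. The numbers of calls follow from the description of the algorithm.

Call a tail entry *active* if it lies in $(\eta_-,\eta_+)$, and let $m$ be the number of active entries. On the bracket, the other tail entries contribute an affine function of $\eta$ to $B$ and an affine function of $\eta^2$ to $E$. We keep the coefficients of these functions as running sums.

By (M), inverting $E$ in the variable $\eta^2$ costs $O(m+1)$. Computing $T(\eta)$, forming $z(T(\eta))$ and updating the sums cost $O(m+k)$. This proves (a).

Each test in step 2 at least halves $m$. That step therefore costs $O(n+k\log N)$ and leaves $m\le n/N$. Step 3 then costs $O(N(n/N+k))$, which proves (b). □

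#### 2.2.2 Exact search

The same test locates the linear piece of $T$ that contains the solution. What remains is a single reduced problem, a primal version of the kind solved at every step in [10].

**Theorem 2.3** *With at most $\log_2k+\log_2(n-k)+3$ evaluations of $\theta$ and $O(n)$ further operations, one can either detect case (a) of Theorem 2.1 or find nonempty sets $J\subseteq[k]$ and $K\subseteq[n]\setminus[k]$ with the following property.*

*Put $t=|J|$, $q=|K|$ and $b=\sum_{i\in J\cup K}x_i$. Let $(\bar u,\bar\sigma)$ be the unique solution of*

$$\min_{u\in\mathbb R^{k-t},\ \sigma\in\mathbb R}\ f(u,\sigma e)+\frac12\|u-x_{[k]\setminus J}\|^2+\frac{(t\sigma-b)^2}{2(t+q)},\tag{2.7}$$

*where $e\in\mathbb R^t$. Then $\theta^*=(b-t\bar\sigma)/(t+q)$. The vector $\operatorname{prox}_{\mathcal S_f}(x)$ equals $\bar u$ on $[k]\setminus J$, and its other entries are $(x_i-\theta^*)_+$.*

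*Proof* Keep two lists: the tail entries in $(\eta_-,\eta_+)$ and the head entries in $(T(\eta_+),T(\eta_-))$. On these intervals, the unlisted entries contribute affine functions to $B$ and $A$, which we store.

In each round, take a median entry of the longer list. If it is a tail entry $\eta$, test $\eta$. If it is a head entry $\tau$, test $T^{-1}(\tau)$. By (M), computing $T$ or $T^{-1}$ takes time linear in the combined length of the lists.

The chosen list is at least halved, so the combined length drops by at least a quarter. The total cost is therefore $O(n)$. Both lists are empty after at most $(\log_2k+1)+(\log_2(n-k)+1)$ rounds. One more evaluation was used to distinguish the two cases.

Now set $J=\{i\le k:x_i\le T(\eta_+)\}$ and $K=\{i>k:x_i\ge\eta_+\}$. These contain $k$ and $k+1$, respectively. Since the lists are empty, $z(\tau^*)$ equals $\tau^*$ on $J$ and agrees with $x$ on $[k]\setminus J$. The equation $h(\tau^*)=0$ becomes $t\tau^*+q\theta^*=b$.

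Put $\bar u=v_{[k]\setminus J}(\tau^*)$ and $\bar\sigma=\tau^*-\theta^*$, so that $t\bar\sigma+(t+q)\theta^*=b$. Because $r(\tau^*)\in\partial f(v(\tau^*))$, the vector

$$(x_{[k]\setminus J}-\bar u,\ t\theta^*)$$

is a subgradient of $(u,\sigma)\mapsto f(u,\sigma e)$ at $(\bar u,\bar\sigma)$. It is also the negative gradient of the two quadratic terms in (2.7) at that point. Thus $(\bar u,\bar\sigma)$ solves (2.7), uniquely by strong convexity. The final formula is (2.3), since $x_i>\theta^*$ on $J$ in case (b). □

## 3 Lower bounds

In this section, a method knows $n$, $k$, $x$ and $\varepsilon$ and has unlimited computing power. It learns about $f$ only through calls. The proofs follow the resisting-oracle approach of [17].

### 3.1 The number of calls up to an additive constant

**Theorem 3.1** *Let $k\ge1$, $\varepsilon\in(0,1)$, $n\ge k/\varepsilon$ and $x=e$. A deterministic method that returns an $\varepsilon$-solution for every $f\in\mathcal F_k$ makes more than $\log_2(1/\varepsilon)-5$ calls in the worst case.*

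Thus the count in Theorem 2.2(a) exceeds the optimal one by at most six.

*Proof* Consider the functions $f_c(u)=(\|u\|_1-c)_+$, where $c$ ranges over

$$G=\{n/3+3\varepsilon nj:\ j=0,\dots,\lfloor1/(9\varepsilon)\rfloor\}\subseteq[n/3,2n/3].$$

We have $\mathcal S_{f_c}(w)=(\|w\|_1-c)_+$. Indeed, the right-hand side is a closed convex minorant of $s_{f_c}$, and every $w$ is a convex combination of 1-sparse vectors with the same $\ell_1$ norm. Consequently,

$$\Phi(w)\ge Q(\|w\|_1),\qquad Q(\nu)=(\nu-c)_++\frac{(\nu-n)^2}{2n},$$

with equality for nonnegative multiples of $e$.

At $c$, the convex function $Q$ has left derivative at most $-1/3$ and right derivative at least $1/3$. Since $D^2=n-k<n$, an $\varepsilon$-solution satisfies $|\|w\|_1-c|<3\varepsilon n/2$. A given output is therefore correct for at most one $c\in G$.

Consider a call at $z$, and let $z'=\operatorname{prox}_{\|\cdot\|_1}(z)$. If $c\ge\|z\|_1$, the answer is $z$. If $c\le\|z'\|_1$, the answer is $z'$, because

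$$z-z'\in\partial\|\cdot\|_1(z')\subseteq\partial f_c(z').$$

The remaining values of $c$ lie in an interval of length at most $k\le\varepsilon n$, which contains at most one point of $G$.

Hence, if $m$ values are consistent with the earlier answers, some answer is consistent with at least $(m-1)/2$ of them. After $N$ calls, an adversary retains at least $(|G|+1)2^{-N}-1$ values. Correctness requires this number to be at most one. So $2^{N+1}\ge|G|+1>1/(9\varepsilon)$, which proves the claim. □

### 3.2 Randomization and arbitrary step sizes

The logarithm is still necessary in fixed dimension, for well-conditioned functions, and with a stronger oracle. For differentiable $f$, an *extended call* takes any $z\in\mathbb R^k$ and $\mu\ge0$. It returns $v=\operatorname{prox}_{\mu f}(z)$, $f(v)$ and $\nabla f(v)$. The choice $\mu=0$ gives the usual first-order oracle.

**Theorem 3.2** *There is an absolute constant $c_0>0$ such that, for all $2\le k<n$, some $x\in\mathbb R^n$ has the following property. Let $\varepsilon\in(0,1)$, and suppose that a randomized method makes at most $N$ extended calls. Suppose it returns an $\varepsilon$-solution with probability at least $1/2$ for every smooth $f\in\mathcal F_k$ with $\frac12\mathrm{Id}\preceq\nabla^2f\preceq\frac32\mathrm{Id}$. Then $N\ge c_0\log(1/\varepsilon)-1$.*

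*Proof* Take $x_i=4(k+1-i)$ for $i<k$, $x_k=x_{k+1}=3$, and all other entries zero. Then $D=3$. In $\mathbb R^k$, put

$$a=2(k,k-1,\dots,1),\qquad d=e_1+e_k,\qquad g=2e_1+\tfrac32e_k.$$

The distance from $d$ to the line spanned by $g$ is $1/5$.

**Step 1: a tree of functions.** Fix a smooth $\kappa:\mathbb R\to\mathbb R$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Let $\chi(u)=-\langle g,u\rangle\kappa(\|u\|^2)$. The operator norm of $\nabla^2\chi$ is bounded by a constant $L\ge4$ independent of $k$. Put $\alpha=1/(2L)$ and $\rho=\alpha/10$.

For a string $\omega\in\{\pm1\}^j$, write $\omega|l$ for its prefix of length $l$, and set

$$\xi_\omega=\alpha\sum_{l=0}^{j-1}\omega_{l+1}\rho^l,\qquad a_\omega=a+\xi_\omega d,\qquad U_\omega=\{u:\|u-a_\omega\|<\rho^j\}.$$

Then $|\xi_\omega|<1/4$. Considering the first position where they differ shows that distinct strings of length $j$ satisfy

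$$|\xi_\omega-\xi_{\omega'}|\ge\alpha\rho^{j-1}=10\rho^j.\tag{3.1}$$

With $P$ ranging over all signed permutations, define

$$\psi_\omega(u)=\alpha\sum_{l=0}^{j-1}\omega_{l+1}\rho^{2l}\chi\!\left(\frac{u-a_{\omega|l}}{\rho^l}\right),\qquad f_\omega(u)=\tfrac12\|u\|^2+\sum_P\psi_\omega(Pu).$$

Term $l$ of $\psi_\omega$ vanishes, with its derivatives, outside $U_{\omega|l}$. On the concentric ball of half the radius, it is affine with gradient $-\alpha\omega_{l+1}\rho^lg$. That smaller ball contains $U_{\omega|(l+1)}$, since $\sqrt2\alpha+\rho<1/2$. So at any point at most one term has a nonzero Hessian, and $\|\nabla^2\psi_\omega\|\le\alpha L=1/2$.

The unit ball $U_\emptyset$ lies in the interior of the cone $\Delta=\{u:u_1\ge\dots\ge u_k\ge0\}$. Its images under signed permutations are therefore disjoint, and only $U_\emptyset$ meets $\Delta$. Hence $f_\omega$ belongs to $\mathcal F_k$ and satisfies the Hessian bounds. In addition:

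(i) $\nabla f_\omega(u)=u-\xi_\omega g$ on $U_\omega$;

(ii) if $\omega'$ is a prefix of $\omega$, then $f_\omega$ and $f_{\omega'}$ have the same values and gradients on $\Delta\setminus U_{\omega'}$.

**Step 2: the solution determines the string.** Let $f=f_\omega$, $\xi=\xi_\omega$ and $\tau=4+\xi/2$. By (i),

$$a_\omega+\nabla f_\omega(a_\omega)=2a+\tfrac\xi2e_k=z(\tau).$$

Thus $v(\tau)=a_\omega$ and $\theta(\tau)=2-\xi/2$. It follows that $A(\tau)=B(\theta(\tau))=1+\xi/2$. By Theorem 2.1, the first entry of $\operatorname{prox}_{\mathcal S_f}(x)$ is $2k+\xi_\omega$.

Let $m=\lfloor\log(1/\varepsilon)/(2\log(1/\rho))\rfloor$, so that $\rho^m\ge\sqrt\varepsilon$. By (2.6) and (3.1), a given output is an $\varepsilon$-solution for at most one string of length $m$.

**Step 3: a call hits at most one string of each length.** By symmetry, we may assume that every call $(z,\mu)$ has $z\in\Delta$. Its proximal point then lies in $\Delta$, by Lemma 2.2. Say that the call *hits* $\omega\in\{\pm1\}^j$ if $\operatorname{prox}_{\mu f_\omega}(z)\in U_\omega$. In that case, (i) gives

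$$\left\|\frac z{1+\mu}-a-\xi_\omega\Big(d-\frac\mu{1+\mu}g\Big)\right\|<\rho^j.$$

If two strings of length $j$ were hit, we would have $|\xi_\omega-\xi_{\omega'}|/5<2\rho^j$, contradicting (3.1).

If the call does not hit a prefix $\omega'$ of $\omega$, then its answers for $f_\omega$ and $f_{\omega'}$ coincide. This follows from (ii) and the optimality condition $v+\mu\nabla f(v)=z$.

**Step 4: counting outputs.** Run a deterministic method, padded to exactly $N$ calls, on $f_\omega$ with $\omega\in\{\pm1\}^m$. Let $j_i$ be the greatest length of a prefix of $\omega$ hit by one of the first $i$ calls, or $0$ if there is none. Record $j_1\le\dots\le j_N$ and the signs $\omega_{j_i+1}$, with $\omega_{m+1}=1$.

We claim that this record determines all the answers and all the prefixes $\omega|j_i$. Suppose those with index below $i$ are known. Then call $i$ is known. If $j_i=j_{i-1}$, the prefix $\omega|j_i$ is already known. Otherwise, it is the unique string of length $j_i$ hit by call $i$. If $j_i=m$, we know $\omega$ and hence the answer. If $j_i<m$, the recorded sign gives $\omega|(j_i+1)$. This prefix is not hit, so it determines the answer by Step 3.

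The number of possible outputs is therefore at most

$$\binom{m+N}N2^N\le(5/4)^m10^N,$$

where we used $\binom{m+N}N4^{-N}\le(5/4)^{m+N}$. By Step 2, the success probability for uniformly random $\omega$ is at most $(5/8)^m10^N$. Averaging over the random choices of the method extends this bound to randomized methods.

Success with probability $1/2$ thus requires

$$N\ge m\log_{10}(8/5)-\log_{10}2\ge m/5-1/3.$$

The theorem follows with $c_0=1/(10\log(1/\rho))$. □

### 3.3 Both invariances are needed

The definitions of $s_f$ and $\mathcal S_f$ make sense when $f$ is only permutation invariant. Without permutation invariance, the corresponding task is to compute the proximal mapping of $(F+\delta_{C_k})^{**}$ from that of a function $F$ on $\mathbb R^n$. We define $\varepsilon$-solutions for both tasks as before.

When $F$ has both invariances, Lemma 2.2 gives $\operatorname{prox}_F(z,0)=(\operatorname{prox}_f(z),0)$ for $f=F(\cdot,0)$. Theorem 2.2 then needs only $O(\log k)$ calls at the accuracy considered next.

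**Theorem 3.3** *Let $n=2k$ and $\varepsilon=(30k)^{-2}$. In the worst case, a deterministic method that returns $\varepsilon$-solutions needs*

*(a) at least $k$ calls over the permutation invariant convex functions on $\mathbb R^k$;*

*(b) at least $\binom{2k}k$ calls over the sign invariant convex functions on $\mathbb R^n$.*

*Proof* Let $V$ be a nonempty set of vectors, each with exactly $k$ nonzero entries, all equal to $\pm1$. Define

$$g_V(y)=\max\Big\{\tfrac12\|y\|^2,\ \max_{v\in V}\langle v,y\rangle-\tfrac k2+\tfrac14\Big\}=\tfrac12\|y\|^2+\Big(\tfrac14-\tfrac12\operatorname{dist}(y,V)^2\Big)_+.$$

The hard functions are the conjugates $g_V^*$, for the following families.

- For (a), take $x=\frac32(e,-e)$ with $e\in\mathbb R^k$. For each $j\in\{0,\dots,k\}$ with $j\ne k/2$, let $V$ consist of the vectors in $\{\pm1\}^k$ with $j$ positive entries.
- For (b), take $x=\frac32e\in\mathbb R^n$. For each $I\subseteq[n]$ with $|I|=k$, let $V$ consist of all vectors in $\{0,\pm1\}^n$ with support $I$.

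These functions have the required invariance. Within each family, the open $1/\sqrt2$-neighborhoods of the sets $V$ are disjoint. We have $g_V\ge\frac12\|\cdot\|^2$, with equality outside the neighborhood of $V$. By Moreau's decomposition, $\operatorname{prox}_{g_V^*}(z)=z/2$ unless $z/2$ lies in that neighborhood.

A method making fewer calls than claimed therefore gives the same output for $\frac12\|\cdot\|^2$ and for some $g_V^*$. For the first function, Theorem 2.1 applies to $|x|$ with $\tau^*=2$ and $\theta^*=1$, so the solution is $w^0=x/3$. Let $w$ be the solution for the second function. Since $D=\frac32\sqrt k$, (2.6) forces

$$\|w-w^0\|\le\frac1{10\sqrt k}.\tag{3.2}$$

The conjugate of the second envelope is

$$y\mapsto\max\Big\{\max_{|I'|=k}\tfrac12\|y_{I'}\|^2,\ \max_{v\in\tilde V}\langle v,y\rangle-\tfrac k2+\tfrac14\Big\}.$$

In (a), $\tilde V$ consists of all ways of padding a vector of $V$ with $k$ zeros, and the formula follows as in Lemma 2.1. In (b), $\tilde V=V$. There we also use that setting coordinates to zero cannot increase a sign invariant convex function.

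The point $y=x-w$ is within $1/(10\sqrt k)$ of the sign vector $2x/3$, and some $v\in\tilde V$ has $\langle v,2x/3\rangle=k$. At $y$, the first term in the maximum is thus at most $k/2+1/10+1/200$, while the second is at least $k/2+3/20$. Hence the subgradient $w$ lies in $\operatorname{conv}\tilde V$.

In (a), this gives $|e^T(w-w^0)|=|2j-k|\ge1$. In (b), $w$ has a zero entry, whereas $w^0=e/2$. Both conclusions contradict (3.2). □

## 4 Application to $\ell_p$ penalties, norm balls and matrices

**Corollary 4.1** *Let $f(u)=\sum_{i=1}^k\varphi(u_i)$, where $\varphi$ is proper, closed, convex and even. Then $\operatorname{prox}_{\mathcal S_f}(x)$ can be computed exactly with $O(n)$ operations in the worst case and $k+O(\log n)$ evaluations of scalar mappings $\operatorname{prox}_{\mu\varphi}$.*

*Proof* Here $\theta(\tau)=\tau-\operatorname{prox}_\varphi(\tau)$ costs one scalar evaluation. Apply Theorem 2.3. Case (a) needs $k$ more evaluations. Otherwise, problem (2.7) separates, with solution

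$$\bar u_i=\operatorname{prox}_\varphi(x_i),\qquad\bar\sigma=\operatorname{prox}_{(1+q/t)\varphi}(b/t).\qquad\square$$

**Nonconvex penalties.** Let $f_0$ be proper, bounded below and absolutely symmetric. The formula $s_{f_0}^*(y)=\max_{|I|=k}f_0^*(y_I)$ does not require convexity. Hence $s_{f_0}^{**}=\mathcal S_f$ with $f=f_0^{**}\in\mathcal F_k$. For separable $f_0$, this amounts to convexifying a function of one variable. Corollary 4.1 therefore covers the biconjugate of

$$\alpha\|x\|_2^2+\beta\|x\|_p^p+\gamma\|x\|_0+\delta_{C_k}(x),\qquad\alpha,\beta,\gamma\ge0,\quad p>0.$$

This carries out the extension proposed in [3, Section 5]. For general $p$, the scalar proximal mappings have to be evaluated numerically.

**Nonseparable functions.** For every $p\in[1,\infty]$, Theorem 2.2 reduces projection onto the $(k,p)$-support ball to $O(\log(2/\varepsilon))$ projections onto the $\ell_p$ ball of $\mathbb R^k$. The returned point is feasible.

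For a sorted $\ell_1$ norm, a call on ordered input costs $O(k)$ operations [7]. All the vectors $z(\tau)$ share one ordering, so an $\varepsilon$-solution costs $O(n+k\log k+k\log(1/\varepsilon))$ operations in total.

**Rank constraints.** Let $\operatorname{sv}(X)\in\mathbb R^n$ be the vector of singular values of $X\in\mathbb R^{n\times n'}$, where $n\le n'$. For absolutely symmetric $g$, one has $(g\circ\operatorname{sv})^*=g^*\circ\operatorname{sv}$ [12]. The biconjugate of the rank-constrained function $s_f\circ\operatorname{sv}$ is therefore $\mathcal S_f\circ\operatorname{sv}$. By [2, Section 7.3], its proximal point at $X=U\operatorname{diag}(x)V^T$ is

$$U\operatorname{diag}(\operatorname{prox}_{\mathcal S_f}(x))V^T.$$

So the results of Sect. 2 apply to all low-rank inducing norms after one singular value decomposition.

## 5 Concluding remarks

The one-dimensional reduction found in [3] for the squared Euclidean norm holds for every absolutely symmetric closed convex function. With only the proximal mapping of that function available, the worst-case cost of an $\varepsilon$-solution over all dimensions is $\log_2(1/\varepsilon)+O(1)$ calls for deterministic methods. Two questions remain open: the best constant in Theorem 3.2, and whether the bound in Theorem 3.3(a) can be attained up to logarithmic factors.
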